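# A Dichotomy for the Determinant of Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify all finite sets of positive definite Gaussian local factors, with variables of any dimension, by the cost of computing the determinant of the normal factor graphs built from them. Only two cases occur, and it is decidable which one holds. In the first, the exact determinant takes a linear number of arithmetic operations. Under a rank condition, this is exactly the case in which a holographic transformation breaks the factors into pairwise ones and gives a closed form. In the second, the log-determinant of an arbitrary well-conditioned sparse positive definite matrix reduces to that of the model in nearly linear time.

## I. Introduction

A zero-mean Gaussian density with information matrix $M$ has the form
$$p(x)=\det(M/2\pi)^{1/2}\exp\big(-\tfrac12x^\top Mx\big).$$
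Its likelihood and entropy both require $\ln\det M$. In a normal factor graph (NFG) [4], the density is a product of local factors, and $M$ is a sparse sum of small matrices.

Molkaraie [1] found $\det M$ in closed form for a model on the replacement product of two complete graphs. The method is to take the Fourier transform of the local factors, which is a holographic transformation [5], [6]. It also works on ladders [2] and complete bipartite graphs [3]. These examples raise two questions. Which local factors make the determinant easy on every graph? Could a transformation not yet discovered enlarge that list?

We address both questions for every finite set of positive definite factors. We identify a decidable property, which we call being *split*. Split sets admit a linear-time algorithm. Every other set is as hard as the general problem: computing, to high accuracy, the log-determinant of a well-conditioned sparse positive definite matrix. This equivalence is unconditional. Under the $k$-Cycle Hypothesis [18], it implies that the exponent of the running time is always exactly $1$ or exactly $2$. The factors of [1], with degree at least three and nonzero correlation, are not split.

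Classifications of this kind are known for Holant problems over the Boolean domain [7]–[9], where products of pairwise factors form one of several tractable classes. They separate polynomial time from #P-hardness, so they do not distinguish between Gaussian models, all of which take polynomial time. The closest lower bound we know is that of Musco et al. [10], who reduce triangle detection to accurate log-determinants of matrices whose entries they are free to choose. Here the factors are fixed in advance and only the graph may be chosen. Our result is also in the spirit of Kyng and Zhang [11], who show that certain structured linear systems are as hard as general ones, and of Bouland and Aaronson [12], who show that every nontrivial beamsplitter is universal. It does not concern coarse estimates, for which stochastic methods are fast [13].

The proofs use the expansion of a Gaussian determinant over closed walks [14], signed double covers [15], the dimension argument for weighted tree automata [16], and reflection positivity [20].

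Sections II and III set up the model. Section IV treats split models, and Section V shows how to recognize them. Section VI builds two gadgets from any model that is not split, and Section VII uses them to prove the dichotomy. Section VIII gives examples.

## II. Notation and preliminaries

We write $Q[x]=x^\top Qx$, $\|\cdot\|$ for the spectral norm, and $\succeq$ for the positive semidefinite order.

*Eliminating* variables from a positive definite form means minimizing over them. Up to scale, this is the same as integrating them out of the density. The result is the Schur complement, and the original determinant is the product of the determinants of the eliminated block and of the Schur complement. If a matrix has its spectrum in $[\mu,1/\mu]$, then so do its inverse, its principal submatrices and its Schur complements.

The Cayley transform
$$\phi(X)=(I-X)(I+X)^{-1}=2(I+X)^{-1}-I$$
is its own inverse. It maps positive definite matrices to symmetric matrices of norm less than one, and it reverses their order. Multiplying out shows that
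$$\phi(X)+\phi(Z)=2(I+X)^{-1}(I-XZ)(I+Z)^{-1}.\tag{1}$$

Constants denoted by $c$, and those in $O(\cdot)$, depend only on the set of local factors.

## III. The model and the NFG

Fix $q\ge1$. A *factor* of degree $d$ is a function $\exp(-\frac12Q[x])$ of $x=(x_1,\dots,x_d)$, where $x_i\in\mathbb R^q$ and $Q$ is symmetric positive definite. We identify the factor with $Q$, call its arguments *ports*, and write $Q_{ij}$ for its $q\times q$ blocks. Throughout, $\mathcal F$ is a finite set of factors with rational entries.

A *gadget* $\Gamma$ is a finite graph with a factor from $\mathcal F$ at each vertex, whose ports are assigned to the incident half-edges. Loops, parallel edges and dangling edges are allowed. The dangling edges are the ports of $\Gamma$, and the other edges are *internal*. Each edge carries a variable in $\mathbb R^q$, and the information matrix is defined by
$$M_\Gamma[x]=\sum_v Q_v[x_v],$$
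where $x_v$ lists the variables at the vertex $v$. There is a constant $\mu>0$ such that every $M_\Gamma$ has its spectrum in $[\mu,1/\mu]$.

Let $M^\circ_\Gamma$ be the principal submatrix on the internal edges. Eliminating these edges leaves a factor $Q_\Gamma$ on the ports, the *signature* of $\Gamma$. An NFG $\Omega$ is a gadget without ports. We write $N$ for its number of edges, and our task is to compute $\det M_\Omega$.

**Definition.** A factor $Q$ is *split* if
$$Q_{ji}Q_{ii}^{-1}Q_{ik}=0\qquad\text{for all distinct ports } i,j,k.\tag{2}$$
A gadget is split if its signature is. The set $\mathcal F$ is split if all its gadgets are.

Condition (2) says that the ranges of the blocks $Q_{ij}$, $j\ne i$, are mutually orthogonal for the inner product $Q_{ii}^{-1}$. In particular, these ranges are linearly independent, and at most $q$ of them are nonzero. The condition is invariant under a change of basis at any port.

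## IV. Holographic algorithms and split models

**Lemma 1.** Let $\mathcal T$ be a set of internal edges of $\Gamma$, and let $K$ be the Schur complement of $M_\Gamma^\circ$ onto $\mathcal T$. Suppose that cutting each edge of $\mathcal T$ into two ports gives a split gadget. Then each block row of $K$ has at most $2q$ nonzero off-diagonal blocks.

*Proof.* In the signature of the cut gadget, each port is coupled to at most $q$ others. We obtain $K$ by setting the old ports to zero and equating the two halves of each cut edge. ∎

**Proposition 1.** If $\mathcal F$ is split, then $\det M_\Omega$ can be computed with $O(N)$ arithmetic operations. Moreover, $\ln\det M_\Omega$ can be computed to within $2^{-b}$ with $N(b+\log N)^{O(1)}$ bit operations.

*Proof.* Eliminate the edges one at a time, in any order. By Lemma 1, each step changes a bounded number of blocks. This proves the first claim.

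For the second, we keep a symmetric approximation $\hat K$ of the current Schur complement $K$. We maintain two properties: each block has error at most $\varepsilon$ in Frobenius norm, and each nonzero block of $\hat K$ is nonzero in $K$. Then $\|\hat K-K\|\le(2q+1)\varepsilon$.

The graph of $\hat K$ has degree at most $2q$, so a greedy independent set contains at least a fraction $1/(2q+1)$ of the remaining indices. Eliminate this set from $\hat K$, which takes a linear number of operations. For $\varepsilon$ below a constant, all matrices involved are uniformly well conditioned. Hence the log-determinant of the eliminated block has error at most $cN\varepsilon$, and each block of the new Schur complement has error at most $c\varepsilon$, rounding included.

Now set to zero the off-diagonal blocks of Frobenius norm at most $c\varepsilon$. Both properties hold again, with $2c\varepsilon$ in place of $\varepsilon$. There are $O(\log N)$ rounds, so an initial error $2^{-b}N^{-O(1)}$ suffices. ∎

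Call $\mathcal F$ *pairwise* if the following holds after one change of basis of $\mathbb R^q$, applied to all edges. The coordinates can be partitioned into groups so that each factor is a product of functions of at most two (port, group) pairs, with no pair used twice. Every gadget then falls apart into paths and cycles. Its signature is again such a product, so $\mathcal F$ is split.

Call a factor *full* if, for each port $i$, the ranges of the blocks $Q_{ij}$, $j\neq i$, span $\mathbb R^q$.

**Proposition 2.** A set of full factors is split if and only if it is pairwise.

*Proof.* Suppose that the set is split. Change basis so that one diagonal block of one factor is $I$.

Let $Q,Q'$ be full signatures of gadgets, and join port $i$ of the first to port $i'$ of the second. With $G=(Q_{ii}+Q'_{i'i'})^{-1}$, the new signature $W$ has blocks
$$W_{jk}=Q_{jk}-Q_{ji}GQ_{ik},\qquad W_{jk'}=-Q_{ji}GQ'_{i'k'},$$
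where primed indices are ports of $Q'$.

Since $Q'$ is full, the ranges of the $W_{jk'}$ span the range of $Q_{ji}$. Since $W$ is split, this range meets that of $W_{jk}$ only in zero, for $k\ne j$. The row spaces of $Q_{jk}$ and $Q_{ik}$ are independent, so for each $z$ there is an $x$ with $Q_{jk}x=0$ and $Q_{ik}x=Q_{ik}z$. Applying $W_{jk}$ to $x$ gives
$$Q_{ji}GQ_{ik}=0\qquad(j\ne k).\tag{3}$$
The same holds on the primed side, so $W$ is full. By induction, every gadget that is a tree has a full signature.

Now let $Q,Q'$ be signatures of trees. Let $U_j$ be the range of $Q_{ij}$, and let $\Pi_j$ be the projection onto $U_j$ along the other ranges. Define $U'_{k'}$ and $\Pi'_{k'}$ likewise at port $i'$. By (2) and (3), both $\Pi_jQ_{ii}$ and $\Pi_jG^{-1}$ are symmetric, and hence so is $\Pi_jQ'_{i'i'}$. Taking $Q'_{i'i'}=I$ shows that $\Pi_j$ is symmetric. Therefore all these projections commute with all diagonal blocks of tree signatures.

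It follows that $W_{jk'}$ has range $Q_{ji}U'_{k'}$. These ranges are independent and $\ker Q_{ji}=U_j^\perp$, so
$$\sum_{k'}\operatorname{rank}(\Pi_j\Pi'_{k'})=\dim U_j .$$
The inclusion $U_j\subseteq\bigoplus_{k'}\Pi'_{k'}U_j$ is thus an equality, and $\Pi_j$ commutes with $\Pi'_{k'}$.

Take as groups the joint eigenspaces of all these projections, over all trees and ports. Diagonal blocks preserve each group. The block $Q_{ji}$ is injective on $U_j$, and it maps $U_j\cap U'_{k'}$ onto the range of $W_{jk'}$, which is a sum of groups. Each group in $U_j$ is an intersection of such subspaces, so it too is mapped onto a sum of groups. The same argument applies to $Q_{ij}$. Hence the ranges of $Q_{ij}$ and $Q_{ji}$ contain equally many groups, and $Q_{ji}$ matches them one to one. So the set is pairwise. ∎

In this case the transformed NFG is a disjoint union of cycles. Consider a cycle of length $n$ with quadratic form $\sum_t(A_t[x_t]+2x_t^\top B_tx_{t+1})$. The $B_t$ are invertible, and by the transfer matrix formula [17] its determinant has the closed form
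$$\Big|\det(I-T_n\cdots T_1)\prod_t\det B_t\Big|,\qquad T_t=\begin{bmatrix}-B_t^{-1}A_t&-B_t^{-1}B_{t-1}^\top\\ I&0\end{bmatrix}.\tag{4}$$

## V. Recognizing split models via the universal cover

We now drop the assumption that the factors are full.

**Lemma 2.** If every gadget that is a tree is split, then $\mathcal F$ is split.

*Proof.* We first show that, for a tree $\Theta$, the matrix $G=(M^\circ_\Theta)^{-1}$ satisfies
$$\sum_{e'}\|G_{ee'}\|=O(1)\qquad\text{for every } e.\tag{5}$$
Let $\eta>0$ and $s=4q^2+2q+2$. Suppose that $\mathcal T$ is a set of $s$ internal edges containing $e$, and that all off-diagonal blocks of $G_{\mathcal T\mathcal T}$ have norm at most $\eta$. Write $K=(G_{\mathcal T\mathcal T})^{-1}=K_d+K_o$, where $K_d$ is the block diagonal part. Then $\|K_o\|=O(\eta)$.

The matrix $K$ is the Schur complement onto $\mathcal T$, and a disjoint union of split trees is split. By Lemma 1, the graph of $K$ has degree at most $2q$. Some $e'\in\mathcal T$ is therefore at distance at least three from $e$ in this graph. In the identity
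$$K^{-1}=\sum_{j=0}^2(-K_d^{-1}K_o)^jK_d^{-1}-(K_d^{-1}K_o)^3K^{-1},$$
only the last term can have a nonzero $(e,e')$ block. Hence $\|G_{ee'}\|\le c\eta^3$.

Since $\|G\|\le1/\mu$, each block row of $G$ has at most $q/(\mu\eta)^2$ blocks of norm above $\eta$. Suppose that row $e$ had more than $s(1+q/(\mu\eta)^2)$ blocks of norm above $c\eta^3$. We could then choose $\mathcal T\setminus\{e\}$ greedily among their indices, contradicting the previous paragraph. As $\eta$ is arbitrary, the $j$-th largest block of the row has norm $O(j^{-3/2})$. This proves (5).

Now let $\Gamma$ be a connected gadget with signature $Q$, and let $\tilde\Gamma$ be its universal cover. The internal block $\tilde M^\circ$ of the cover is an operator on $\ell^2$ with spectrum in $[\mu,1/\mu]$. Exhaust $\tilde\Gamma$ by finite subtrees. Their internal blocks are finite sections of this positive definite operator, so their inverses converge entrywise to $(\tilde M^\circ)^{-1}$. Consequently $(\tilde M^\circ)^{-1}$ satisfies (5), and the Schur complement $\tilde Q$ on the ports of $\tilde\Gamma$ satisfies (2).

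Consider block matrices on $\tilde\Gamma$ that are invariant under deck transformations and have absolutely summable rows. Summing a row over each fibre turns such a matrix into one on $\Gamma$, and this operation respects products. It sends $\tilde M$ to $M_\Gamma$, hence $(\tilde M^\circ)^{-1}$ to $(M^\circ_\Gamma)^{-1}$, and hence $\tilde Q$ to $Q$.

Fix a port $i$ with a lift $\tilde\imath$, and put $D=\tilde Q_{\tilde\imath\tilde\imath}$. For each port $j$, including $j=i$, let $U_j$ be the sum of the ranges of $\tilde Q_{\tilde\imath\tilde\jmath}$ over the lifts $\tilde\jmath\neq\tilde\imath$ of $j$. These spaces are mutually orthogonal for $D^{-1}$. For $j\ne i$, the range of $Q_{ij}$ lies in $U_j$. The range of the symmetric matrix $Q_{ii}-D$ lies in $U_i$. Thus $(Q_{ii}-D)D^{-1}Q_{ik}=0$ for $k\neq i$, which gives $Q_{ii}^{-1}Q_{ik}=D^{-1}Q_{ik}$. Condition (2) follows. ∎

**Proposition 3.** The set $\mathcal F$ is split if and only if all trees of height at most $2^{12q+2}$ are split. In particular, the property is decidable.

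*Proof.* Consider trees in which one port, the root, is marked $1$, and each of the marks $2,3$ is placed on at most one further port. The *type* of a tree is the subset of $\{2,3\}$ that is used. Height is measured from the root.

Let $p(\Theta)$ be $\det M_\Theta^\circ$ times the vector of all minors of $Q_\Theta$ on the marked ports, including the empty minor $1$. It has at most $2^{6q}$ entries. Each entry is a minor of $M_\Theta$ that uses all internal rows and columns.

A marked tree consists of a root factor with marked subtrees $\Theta_1,\dots,\Theta_r$ attached. Fix the factor, the use made of each of its ports, and the types of the subtrees. Then $p(\Theta)$ is multilinear in the $p(\Theta_j)$. To see this, eliminate the internal edges of the subtrees. This produces $\prod_j\det M^\circ_{\Theta_j}$ times a minor of the sum of a fixed matrix and $\bigoplus_jQ_{\Theta_j}$. By Laplace expansion, that minor is a fixed linear combination of products containing one minor of each $Q_{\Theta_j}$.

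Hence $p(\Theta)^{\otimes2}$ is multilinear in the $p(\Theta_j)^{\otimes2}$. For each type, take the span of $p(\Theta)^{\otimes 2}$ over trees of height at most $h$. These four spaces increase with $h$, and they determine the four spaces for $h+1$. Their total dimension is at most $2^{12q+2}$, so they are constant from $h=2^{12q+2}$ on.

Finally, let $Q=Q_\Theta$, and let $u$ and $v$ be coordinates of ports $2$ and $3$. Then
$$\det Q_{11}\cdot(Q_{21}Q_{11}^{-1}Q_{13})_{uv}=\det Q_{11}\cdot Q_{uv}-\det\begin{bmatrix}Q_{11}&Q_{1v}\\Q_{u1}&Q_{uv}\end{bmatrix}.$$
After multiplication by $(\det M_\Theta^\circ)^2$, the right side is a fixed linear function of $p(\Theta)^{\otimes2}$. If it vanishes up to the stated height, it therefore vanishes on all trees. Lemma 2 completes the proof. ∎

## VI. The wire and the coupler

Suppose that $\mathcal F$ is not split. Fix a gadget whose signature $Q$ satisfies
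$$Q_{21}Q_{11}^{-1}Q_{13}\ne0.\tag{6}$$
We cannot choose the entries of our matrices, so we will obtain small parameters from long chains of gadgets. Only the most slowly decaying modes survive a long chain. The main point is to show that those particular modes can branch.

### A. Rails and ladders

A *rail* consists of four copies of the gadget. Join copies 1 and 2 at their ports $1$, copies 2 and 3 at their ports $3$, and copies 3 and 4 at their ports $1$. The ports $2$ of copies 1 and 4 are the *left* and *right ends*. All remaining ports are *side ports*.

Let $P_0$ be the form on the two ends obtained from the signature of the rail by setting the side variables to zero. Let $P_1$ be the form obtained by eliminating them. Then $P_0\succeq P_1\succ0$.

The rail is a half joined to its mirror image. Let $H$ be the two-port form of the half, with its side ports treated according to $\sigma\in\{0,1\}$. Eliminating the middle edge gives
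$$P_\sigma=\begin{bmatrix}A_\sigma&-B_\sigma\\-B_\sigma&A_\sigma\end{bmatrix},\qquad B_\sigma=H_{12}(2H_{22})^{-1}H_{21}\succeq0 .$$
For $\sigma=0$ we have $H_{12}=-\frac12Q_{21}Q_{11}^{-1}Q_{13}$. Thus $B_0\ne0$ by (6).

Diagonalize $A_\sigma$ and $B_\sigma$ simultaneously by congruence, and scale so that $A_\sigma^2-B_\sigma^2=I$. In the resulting basis $\mathcal B_\sigma$ of $\mathbb R^q$,
$$\phi(P_\sigma)=\begin{bmatrix}0&\Lambda_\sigma\\ \Lambda_\sigma&0\end{bmatrix},\tag{7}$$
where $\Lambda_\sigma$ is diagonal with entries in $[0,1)$, and $\Lambda_0\neq0$. An entry $e^{-t}$ of $\Lambda_\sigma$, with $0<t\le\infty$, corresponds to the entries $\coth t$ of $A_\sigma$ and $1/\sinh t$ of $B_\sigma$. By the hyperbolic addition formulas, joining two such forms in series adds their values of $t$.

A *ladder* consists of two rails with corresponding side ports joined. Let $x,x'\in\mathbb R^{2q}$ be the end variables of the two rails. The side variables of the rails agree, so their difference is zero and their sum is free. By the parallelogram law, the signature of the ladder is
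$$P_1\big[(x+x')/\sqrt2\big]+P_0\big[(x-x')/\sqrt2\big].\tag{8}$$

### B. Two uses of the ladder

A *cable* is an ordered pair of edges, with variables $(y,y')$. Its *component* $1$ is $(y+y')/\sqrt2$, written in the basis $\mathcal B_1$. Its component $0$ is $(y-y')/\sqrt2$, written in $\mathcal B_0$. We use these coordinates on all cables.

A *wire* is one ladder, with its two left ends forming one cable and its two right ends forming another. By (8), its signature is $P_0\oplus P_1$. Put $\Lambda=\Lambda_0\oplus\Lambda_1$. Then the signature of $\ell$ wires in series has Cayley transform
$$\begin{bmatrix}0&\Lambda^\ell\\\Lambda^\ell&0\end{bmatrix}.\tag{9}$$
Let $\lambda\in(0,1)$ be the largest eigenvalue of $\Lambda$, and let $E$ be its eigenspace.

A *coupler* consists of two disjoint ladders. Each end of the first is paired with the same end of the second, giving four cables. The left and right ends of the first rail give the *main* and *straight* cables, and the left end of the second rail gives the *cross* cable.

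By the parallelogram law again, the signature of the coupler does not mix the two components. On component $\sigma$ it is the form (8), with both $P_0$ and $P_1$ written in the basis $\mathcal B_\sigma$. On this component its Cayley transform $S$ is therefore
$$\frac12\begin{bmatrix}\phi(P_1)+\phi(P_0)&\phi(P_1)-\phi(P_0)\\ \phi(P_1)-\phi(P_0)&\phi(P_1)+\phi(P_0)\end{bmatrix}.\tag{10}$$
Let $S_\parallel$ be the block of $S$ between the main and straight cables, and $S_\times$ the block between the main and cross cables. Both are symmetric.

**Lemma 3.** The compressions $X$ of $S_\parallel$ and $Y$ of $S_\times$ to $E$ are positive definite.

*Proof.* We may work on one component $\sigma$, in the basis $\mathcal B_\sigma$. For $\nu=0,1$, the off-diagonal block of $\phi(P_\nu)$ is
$$\tfrac12\big(\phi(A_\nu-B_\nu)-\phi(A_\nu+B_\nu)\big)\succeq0 .$$
For $\nu=\sigma$ it equals $\Lambda_\sigma$. By (10), $S_\parallel\succeq\Lambda/2$, and so $X\succ0$.

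The block $S_\times$ is the upper left block of $(I+P_1)^{-1}-(I+P_0)^{-1}\succeq0$. Suppose that $v\ne0$ satisfies $\Lambda_\sigma v=\lambda v$ and $S_\times[v]=0$. Then the two inverses agree on the vector $(v,0)$. By (7), their common value is $x=\frac12(v,\lambda v)$. Hence
$$P_0x=P_1x=\tfrac12(v,-\lambda v),\qquad P_0[x]=P_1[x]=\tfrac14(1-\lambda^2)\|v\|^2.\tag{11}$$

Fix the ends of a rail at $x$ and its side variables at zero, and minimize its quadratic form. By (11), this configuration is also a minimizer when the side variables are free. So the gradient vanishes at the side ports as well as at the internal edges.

Let $z$ and $z'$ be the port variables of copies 1 and 2 in this configuration. Both $z$ and $Qz$ are supported on ports $1,2$. Both $z'$ and $Qz'$ are supported on ports $1,3$. On the shared edge, $z_1=z_1'$ and $(Qz)_1=-(Qz')_1$. The symmetry of $Q$ gives
$$z_1^\top(Qz)_1=z'^\top Qz=z^\top Qz'=-z_1^\top(Qz)_1,$$
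so this number is zero. At the left end, (11) gives $z_2=(Qz)_2=v/2$. Therefore copy 1 alone contributes $Q[z]=\frac14\|v\|^2$. This exceeds the total in (11), a contradiction. Thus $Y\succ0$. ∎

### C. Circuits

A *circuit* is a set of couplers whose cables are matched in pairs, called *links*. Realizing each link by $\ell$ wires in series gives an NFG $\Omega$ over $\mathcal F$.

Let $R$ be the permutation matrix of the matching, and let $\mathbf S$ be the direct sum of one copy of $S$ per coupler. Eliminate the interiors of all couplers and links. By (9), this leaves the matrix $\phi(\mathbf S)+\phi(R\otimes\Lambda^\ell)$. Then (1) gives
$$\det M_\Omega=C_0\det\big(I-\mathbf S(R\otimes\Lambda^\ell)\big),\tag{12}$$
where $C_0>0$ depends only on $\ell$ and the number of couplers.

## VII. The dichotomy

A digraph $D$ is *$k$-layered* if its vertices lie in layers indexed by $\mathbb Z/k\mathbb Z$, each arc goes from one layer to the next, and all in-degrees and out-degrees are at most two. Parallel arcs are allowed. Let $t(D)$ be the number of its directed cycles of length $k$.

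**Proposition 4.** Suppose that $\mathcal F$ is not split. Given a $k$-layered digraph $D$ with $n$ vertices, put $w=k+\log n$. In time $nw^{O(1)}$ one can construct two NFGs over $\mathcal F$ with $O(nw^3)$ edges, and recover $t(D)$ from their log-determinants, given to $O(w^4)$ bits after the binary point.

*Proof.* A passage through a coupler is *straight* if it uses the main and straight cables, and *crossed* if it uses the main and cross cables.

*Construction.* Give each vertex of $D$ a merging coupler and a branching coupler. Assign its incoming arcs to distinct cables among the straight and cross cables of the merging coupler. Do the same for its outgoing arcs at the branching coupler.

Give each arc two further couplers, each with one chosen passage. An arc now has four passages: one at its tail, two of its own, and one at its head. Choose its own two so that exactly two of the four are crossed.

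At each vertex, connect the main cable of the merging coupler to the main cable of the branching coupler. Along each arc, connect its four passages in order. Make each of these connections through $r$ additional couplers in series, all passed straight. The couplers then lie in
$$L=4(r+1)k$$
cyclically ordered levels, and every link so far joins consecutive levels. Finally, take two copies of this structure and link each unused cable to its twin, which lies in the same level. The result is a circuit with $O(nr)$ couplers. Let $R$ be its matching.

Let $\Omega$ consist of two disjoint copies of this circuit. Let $\Omega'$ be the double cover in which the links between levels $L-1$ and $0$ switch copies. Their matchings are similar to $R\oplus R$ and $R\oplus R^-$, where $R^-$ is $R$ with the signs of those links reversed. The similarity acts only on the index of the copy, so it fixes $\mathbf S\oplus\mathbf S$. By (12),
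$$\Delta:=\ln\frac{\det M_{\Omega'}}{\det M_\Omega}=\sum_{j\ge1}\frac1j\operatorname{tr}\Big[\big(\mathbf S(R\otimes\Lambda^\ell)\big)^j-\big(\mathbf S(R^-\otimes\Lambda^\ell)\big)^j\Big].$$

*The leading term.* Expand the $j$-th trace over closed walks with $j$ links. A walk cancels unless it winds around the levels an odd number of times, in which case it counts twice. So all terms with $j<L$ vanish.

A surviving walk of length $L$ moves forward at every step or backward at every step. It therefore follows a $k$-cycle of $D$. Each cycle gives $4L$ such walks, from the two twins, the two directions and the $L$ starting points. The term $j=L$ is thus
$$8\sum_{\text{cycles}}\operatorname{tr}\prod_{i=1}^L(S_i\Lambda^\ell),\qquad S_i\in\{S_\parallel,S_\times\}.$$
Since $\|S\|<1$, the terms with $j>L$ sum to $O(nr\lambda^{\ell(L+1)})$.

*Equalizing the weights.* Let $\xi>0$ be the largest eigenvalue of $X$, with eigenspace $E'$. Let $Y'$ be the compression of $Y$ to $E'$. By Lemma 3, $Y'\succ0$. Choose a constant $\theta\in[\lambda,1)$ such that the other eigenvalues of $\Lambda$ are at most $\theta\lambda$, and the other eigenvalues of $X$ are at most $\theta\xi$.

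The matrix $(\Lambda/\lambda)^\ell$ is within $\theta^\ell$ of the projection onto $E$, and there are at most $n2^k$ cycles. Hence
$$\frac{\Delta}{8\lambda^{\ell L}}=\sum_{\text{cycles}}\operatorname{tr}\prod_{i=1}^{4k}(X^rZ_i)+O(n2^kL\theta^\ell).$$
On each cycle, $2k$ of the $Z_i$ equal $X$ and $2k$ equal $Y$, in an order that depends on the cycle.

Likewise, $(X/\xi)^r$ is within $\theta^r$ of the projection onto $E'$. On $E'$ the matrix $X$ is scalar, so the order no longer matters. Each trace equals
$$\xi^{4kr}\big(\xi^{2k}\operatorname{tr}(Y'^{\,2k})+O(k\theta^r)\big).$$
As $Y'\succ0$, we have $\operatorname{tr}(Y'^{\,2k})\ge c^{-k}$. We conclude that
$$\Delta=8\lambda^{\ell L}\xi^{L-2k}\operatorname{tr}(Y'^{\,2k})\,\big(t(D)+\varepsilon\big),\qquad|\varepsilon|\le nc^k\theta^r+nc^L\theta^\ell.\tag{13}$$

Choose $r=O(w)$, and then $\ell=O(L+\log n)=O(w^2)$, so that $|\varepsilon|\le1/4$. The NFGs have $O(nr\ell)=O(nw^3)$ edges, and the prefactor in (13) is at least $2^{-O(w^4)}$. The numbers $\lambda$ and $\xi$ and the eigenvalues of $Y'$ are fixed algebraic numbers, so the prefactor can be computed to the required accuracy in time $w^{O(1)}$. Dividing by it and rounding gives $t(D)$. ∎

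The *general problem* is the following. The input consists of positive integers $\kappa,b$ and a symmetric matrix $A$ with $m$ nonzero entries, given in binary, such that $I/\kappa\preceq A\preceq I$. The output is $\ln\det A$ to within $2^{-b}$.

**Theorem.** Let $\mathcal F$ be a finite set of positive definite Gaussian factors with rational entries. It is decidable whether $\mathcal F$ is split.

1. If $\mathcal F$ is split, then $\det M_\Omega$ takes $O(N)$ arithmetic operations, and $\ln\det M_\Omega$ takes $N(b+\log N)^{O(1)}$ bit operations to accuracy $2^{-b}$. If the factors are also full, then after a change of basis the determinant is a product of the closed forms (4).
2. If $\mathcal F$ is not split, put $w=\kappa+b+\log m$. The general problem can be solved deterministically in time $mw^{O(1)}$ with $w^{O(1)}$ queries. Each query asks for the log-determinant, to $w^{O(1)}$ bits, of an NFG over $\mathcal F$ with $mw^{O(1)}$ edges.

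*Proof.* Propositions 1–3 give everything except part 2.

Round the entries of $A$ symmetrically to $O(b+\log(m\kappa))$ bits, changing $A$ by at most $2^{-b}/(8m\kappa)$ in norm. This changes $\ln\det A$ by at most $2^{-b}/4$, and afterwards $\|I-A\|\le1-1/(2\kappa)$. In the series
$$\ln\det A=-\sum_{j\ge1}\frac1j\operatorname{tr}\big((I-A)^j\big),$$
it is then enough to keep $O(\kappa(b+\log(m\kappa)))$ terms. So it suffices to compute $\operatorname{tr}B^j$ for an integer matrix $B$ with at most $m$ nonzero entries of $a$ bits each, where $j,a\le w^{O(1)}$.

Write $B=B_+-B_-$ for its positive and negative parts. Since
$$\operatorname{tr}B^j=\operatorname{tr}\begin{bmatrix}B_+&B_-\\B_-&B_+\end{bmatrix}^j-\operatorname{tr}\big((B_++B_-)^j\big),$$
we may assume that $B$ is nonnegative.

Represent each nonzero entry by an acyclic digraph of width two and depth $O(a)$ that has that many paths from source to sink. One track always carries a single path. The other is alternately doubled by two parallel arcs and, according to the binary digits, incremented by an arc from the first track. Use the same depth for all entries.

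Connect each row index to the sources of its entries by a binary out-tree. Connect the sinks to their column indices by binary in-trees. Pad all trees to a common depth $O(\log m)$. The number of paths from row $u$ to column $v$ is now $B_{uv}$.

Concatenate $j$ copies cyclically. This gives a $k$-layered digraph $D$ with $k=O(j(a+\log m))$, with $O(mk)$ vertices, and with $t(D)=\operatorname{tr}B^j$. Proposition 4 completes the proof. ∎

Let $\gamma(\mathcal F)$ be the infimum of all $\gamma\ge1$ such that $\ln\det M_\Omega$ can be computed to within $2^{-b}$ in time $N^\gamma(b+\log N)^{O(1)}$. Define $\gamma_*$ likewise for the general problem, with time $m^\gamma(\kappa+b+\log m)^{O(1)}$. Bounded-error randomized algorithms are allowed.

The *$k$-Cycle Hypothesis* [18] asserts that for every $\varepsilon>0$ there is a $k$ for which directed $k$-cycles in graphs with $m$ arcs cannot be detected in time $O(m^{2-\varepsilon})$.

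**Corollary.** If $\mathcal F$ is split, then $\gamma(\mathcal F)=1$. Otherwise $\gamma(\mathcal F)=\gamma_*$. We have $\gamma_*\le2$, with equality under the $k$-Cycle Hypothesis.

*Proof.* The matrices $M_\Omega$ are sparse with bounded condition number, so $\gamma(\mathcal F)\le\gamma_*$. The Theorem then gives the first two claims. Computing each $\operatorname{tr}B^j$ one column at a time gives $\gamma_*\le2$.

To detect a $k$-cycle, color the vertices at random with $\mathbb Z/k\mathbb Z$ and keep the arcs that increase the color by one [19]. A given $k$-cycle survives with probability at least $k^{-k}$. Some $k$-cycle survives exactly when the remaining adjacency matrix $B$ has $\operatorname{tr}B^k>0$. By the proof of the Theorem, any set $\mathcal F$ that is not split lets us compute this trace in time $O(m^{\gamma_*+\varepsilon})$, for every fixed $k$ and $\varepsilon>0$. Such sets exist, so the hypothesis forces $\gamma_*\ge2$. ∎

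## VIII. Examples

### A. Replacement products

Take a $d$-regular multigraph on $n$ vertices, with a scalar variable on each half-edge. Let $R$ exchange the two halves of each edge. A homogeneous model on its replacement product has information matrix $I_n\otimes C-\beta R$, where the $d\times d$ matrix $C$ describes the cloud. Assume that $C$ and $\beta\neq0$ are rational and that $C\succ|\beta|I$.

Let $V$ be the incidence matrix between half-edges and edges, so that $VV^\top=I+R$ and $V^\top V=2I$. The Matrix Determinant Lemma gives
$$\det(I_n\otimes C-\beta R)=\det(C+\beta I)^n\det\big(V^\top(I_n\otimes Q)V\big),$$
where $Q=\frac12(C-\beta I)(C+\beta I)^{-1}\succ0$. The last determinant is that of the NFG with the single factor $Q$.

Each of $C$ and $Q$ is a function of the other, so their graphs have the same connected components. If every component has at most two vertices, then $\{Q\}$ is pairwise. Otherwise some row of $Q$ has two nonzero off-diagonal entries, and (2) fails. Thus every cloud with a component of three or more vertices falls under part 2 of the Theorem.

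The homogeneous model of [1] has
$$C=\frac{I}{(1-\rho^2)\sigma^2}+\frac{\mathbf 1\mathbf 1^\top}{s^2},\qquad\beta=\frac{\rho}{(1-\rho^2)\sigma^2}.$$
For any fixed $d\ge3$ and rational parameters with $\rho\neq0$, its log-determinant over arbitrary $d$-regular base graphs is as hard as the general problem. The closed form in [1] relies on the base graph being complete.

### B. Split factors that do not form a split set

Let $q=2$ and $h(u,v)=\exp(-u^2-uv-v^2)$. Consider the factor of degree three
$$f=h(x_{1,1},x_{2,2})\,h(x_{2,1},x_{3,2})\,h(x_{3,1},x_{1,2}),$$
where $x_{i,\alpha}$ is coordinate $\alpha$ of port $i$. The set $\{f\}$ is pairwise. On every cubic graph the model falls apart into cycles, and by (4) a cycle of length $n$ contributes
$$(2+\sqrt3)^n+(2-\sqrt3)^n-2(-1)^n .$$

Now add the factor of degree two with diagonal blocks $2I$ and off-diagonal block $\frac15\left[\begin{smallmatrix}3&-4\\4&3\end{smallmatrix}\right]$. Both factors are full, and each is split by itself. Joining them produces rotated ranges, whose projections do not commute with the coordinate projections. By the proof of Proposition 2, the set of both factors is not split.

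## IX. Conclusion

A finite set of positive definite Gaussian factors either has a linear-time determinant or is as hard as the general well-conditioned sparse log-determinant at high accuracy. In the second case, a subquadratic algorithm for that one set, holographic or otherwise, would give one for the general problem. The corresponding classification remains open for semidefinite factors, and for models that restrict which ports may be joined.
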